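\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\alg}{\mathrm{ALG}}
\newcommand{\F}{\mathcal{F}}

\title{Static Bundle Pricing via Dual Prices and Quotas:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online resource allocation, a seller holds $m$ items, each in at least $B$ units, and serves buyers one at a time. Demands are known, and values are drawn independently from known, finitely supported distributions. Fotakis, Platanos and Tolias proved that a randomized static and anonymous menu of bundles is $O(d^{1/B})$-competitive for single-minded buyers who want at most $d$ items, and $O(m^{1/(B+1)})$-competitive for arbitrary single-minded buyers and for network routing.

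We give a short, self-contained proof of all three guarantees, in the same model and with smaller constants. Prices come from the dual of the ex-ante linear program. The buyers who are indifferent at these prices are rationed by a quota, chosen to admit as many of them in expectation as the program does. Such a quota is less variable than independent rounding, so the usual moment bounds apply to it. The only outside result used in the proof is linear programming duality.
\end{abstract}

\section{Introduction}

A seller with limited stock would like to publish one menu and let the buyers help themselves. Prophet inequalities measure the cost of doing so, by comparing the resulting welfare with that of the best allocation in hindsight. This paper concerns buyers who need a whole bundle and have no use for a part of it.

\paragraph{General Background.}
For a single item, one posted price earns half of the prophet's welfare \cite{SC84}. Item prices do equally well for XOS buyers \cite{FGL15}. Complementarities are more costly: for bundles of size at most $d$, the tight ratio of item pricing is $d+1$ \cite{CCFPW22}. Chawla, Miller and Teng \cite{CMT19} obtained better ratios for intervals and for paths in trees by pricing bundles.

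\paragraph{Context and Motivation.}
Fotakis, Platanos and Tolias \cite{FPT25} treated arbitrary bundles and networks. With at least $B$ units of each of $m$ items, their static and anonymous menus achieve the ratios $O(d^{1/B})$ and $O(m^{1/(B+1)})$.

The exponents come from randomized rounding. Suppose we divide the capacities by $\gamma$, solve the fractional problem, and admit each buyer by an independent coin. Then a given item runs out with probability at most $(e/\gamma)^B$, for $\gamma\ge e$. A menu, however, has no coin for each buyer, and it cannot tell a buyer which entries to take. Much of the proof in \cite{FPT25} is spent on the two questions that result.
\begin{enumerate}
\item \emph{Which prices make every buyer choose the intended bundle?}
\item \emph{How can a number of copies fixed in advance stand in for independent coins?}
\end{enumerate}

\paragraph{Contribution in a Nutshell.}
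We answer each question once, for single-minded buyers and routing together.

For the first, we charge a small fee inside the linear program and post its dual prices. Complementary slackness gives the threshold structure of the solution, and the fee makes the prices strictly subadditive. This replaces the exchange arguments, the reduction to a common support, the second linear program and the two subadditivity proofs of \cite{FPT25}.

For the second, we observe that truncation is the least variable way of reducing a random count to a given mean. One rule therefore sets the number of cheap copies, and it matches the fractional solution exactly. In \cite{FPT25} this number is chosen by cases, which are then followed separately for welfare, item loads and edge loads. We need neither these cases nor the results on medians of Poisson binomial variables and on negatively associated sums that accompany them.

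\section{Model, Technical Overview and Main Results}\label{sec:model}

\paragraph{Model.}
We work in the model of \cite{FPT25}. There are $m$ items, and item $j$ has integer capacity $c_j\ge B\ge1$. There are $n$ buyers. Their values $v_b$ are independent, with known distributions of finite support in the nonnegative integers. A \emph{single-minded} buyer obtains $v_b$ from any set of items containing her known nonempty bundle. She is \emph{$d$-single-minded} if that bundle has at most $d$ items. In \emph{network routing} the items are the edges of a directed graph, and a buyer obtains $v_b$ from any edge set containing a path from her known source to her known, distinct target.

A \emph{static and anonymous menu} is a list of \emph{copies}, each consisting of a bundle and a price. The list may be random, but it is drawn before any arrival, contains no lotteries, and is open to everyone. An arriving buyer \emph{requests} a set of remaining copies that maximizes her value for their union minus their total price. These copies leave the menu. She is served if all the requested items are in stock. Otherwise she is \emph{blocked}, and leaves without receiving or paying anything.

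The arrival order is chosen by an \emph{almighty adversary}, who sees the menu and all the values. Let $\alg$ be the total value of the served buyers, and let $\opt$ be the expected welfare of the best feasible allocation in hindsight. A menu is \emph{$\alpha$-competitive} if $\E[\alg]\ge\opt/\alpha$ against every such adversary.

\subsection{Dual Prices and Quotas}

Dual prices sort the buyers into those whose value is above, at, or below the price of their bundle. The fractional solution serves all of the first group, part of the second, and none of the third. We list a quota of copies just below the dual price and plenty of copies just above it. For each kind of demand, we then bound the number and the value of the requests by two random variables that do not depend on the arrival order. Both theorems follow from exponential moments of these variables.

\begin{theorem}\label{thm:d}
In the model above, $d$-single-minded buyers admit a static and anonymous menu that is $8e(2d)^{1/B}$-competitive.
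\end{theorem}

\begin{theorem}\label{thm:m}
In the model above, general single-minded buyers and network routing both admit a static and anonymous menu that is $10e\,m^{1/(B+1)}$-competitive.
\end{theorem}

These are the guarantees of \cite[Theorems 2.1--2.3]{FPT25}, attained by a different menu of the same class. The proofs there give $40e(10d)^{1/B}$ and $120e(20m)^{1/(B+1)}$ when the distributions have a common full support.

\paragraph{Incentive Compatibility.}
Buyers may combine any copies they like. In our menus every buyer has a unique best request, so no tie-breaking convention is needed.

\subsection{Lower Bounds}

The upper bounds are complemented in \cite{FPT25} by lower bounds for all online algorithms. These play no part in our proof. For completeness, Appendix~\ref{app:lower} gives a condensed proof of the two that hold for every $B$, using the construction of \cite{FPT25}.

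\section{Related Work}

\paragraph{The Original Proof.}
We keep several ideas of \cite{FPT25}: scaling the ex-ante program, listing a few cheap copies together with many dearer ones, sampling paths in advance, and first analyzing the requests without capacities. Our fee is a penalty version of their secondary objective. The plan of Section~\ref{sec:m}, which counts blocked buyers and falls back on selling all items together, is also theirs. We know of no other proof of their upper bounds.

\paragraph{Pricing and Rounding.}
Posting dual prices of an ex-ante program with reduced supply is standard; see Chawla et al.\ \cite[Lemma 2.1]{CDHKMS17}. Prices that rise from one unit of an item to the next are studied in \cite{CDHW25,Hua26}. Scaling, rounding independently and discarding conflicts gives the offline ratio $O(d^{1/B})$ \cite{BKNS12}, and it underlies contention resolution schemes \cite{CVZ11,FSZ16}.

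\paragraph{Probabilistic Tools.}
The comparison in Lemma~\ref{lem:quota} is an integer form of the classical optimality of stop-loss reinsurance; see Ohlin \cite{Ohl69}. Our contribution is its use in building the menu. Inequality~\eqref{eq:decouple} is an elementary instance of negative dependence \cite{DR98}. We prove both directly.

\section{Notation and Preliminaries}

Buyers with the same bundle, or with the same source and target, form a \emph{type} $t$. Let $\F_t$ be the family of \emph{acceptable} bundles of type $t$: its one bundle, or the edge sets of its simple paths. We discard buyers who have no path. The only features of the two domains that we use are that each $\F_t$ is nonempty and that no bundle belongs to two of these families.

Let $q_{t,v}$ be the expected number of buyers of type $t$ with value $v$. We write $r^+=\max\{r,0\}$.

\section{Ex-Ante Linear Program and Dual Prices}

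Fix $\gamma\ge1$ and let $\varepsilon=1/(2m+2)$. The program below has a variable $x_{t,v,S}\ge0$ for each type $t$, each possible positive value $v$ and each $S\in\F_t$. It charges a fee of $\varepsilon$ per sale and $\varepsilon$ per item.
\begin{align*}
\max\quad&\sum_{t,v,S}\bigl(v-\varepsilon(|S|+1)\bigr)\,x_{t,v,S}\\
\text{s.t.}\quad&\sum_{t,v}\sum_{S\ni j}x_{t,v,S}\le c_j/\gamma&&\text{for all }j,\\
&\sum_{S}x_{t,v,S}\le q_{t,v}&&\text{for all }t,v.
\end{align*}
Fix an optimal solution $x$, and optimal dual variables $y_j,u_{t,v}\ge0$ for the two sets of constraints. Define
\[
p(S)=\varepsilon+\sum_{j\in S}(y_j+\varepsilon),\qquad p_t=\min_{S\in\F_t}p(S).
\]
A buyer of type $t$ is \emph{high}, \emph{marginal} or \emph{low} according as $v_b>p_t$, $v_b=p_t$ or $v_b<p_t$. Let $H_t$ be the number of high buyers of type $t$, let $A_t$ be their total value, and let $T_t$ be the number of marginal buyers of type $t$.

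\begin{lemma}\label{lem:lp}
For each type $t$ there are a number $a_t\in[0,\E T_t]$ and a distribution $\mu_t$ on $\{S\in\F_t:p(S)=p_t\}$ with the following property. If
\[
x_t=\E H_t+a_t,\qquad W_t=\E A_t+p_ta_t,\qquad f_{t,j}=\Pr_{S\sim\mu_t}[j\in S],
\]
then
\begin{equation}\label{eq:lp}
\sum_t f_{t,j}\,x_t\le\frac{c_j}{\gamma}\quad\text{for every item }j,
\qquad\text{and}\qquad W:=\sum_tW_t\ge\frac{\opt}{2\gamma}.
\end{equation}
\end{lemma}

\begin{proof}
The dual constraints read $u_{t,v}+p(S)\ge v$ for $S\in\F_t$. We apply complementary slackness. If $x_{t,v,S}>0$, this constraint is tight, so $p(S)=p_t\le v$. If $v>p_t$, then $u_{t,v}>0$, so $\sum_Sx_{t,v,S}=q_{t,v}$.

Let $a_t\le\E T_t$ be the mass that $x$ gives to type $t$ at value $p_t$. Then $x_t=\sum_{v,S}x_{t,v,S}$ and $W_t=\sum_{v,S}v\,x_{t,v,S}$. Put $\mu_t(S)=\sum_vx_{t,v,S}/x_t$, or use any cheapest acceptable bundle if $x_t=0$. The first inequality is now the capacity constraint.

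For the second, consider the expected number of buyers of type $t$ and value $v$ to whom the prophet gives $S$. These numbers, divided by $\gamma$, form a feasible solution. The fee is at most $1/2\le v/2$, so the optimum of the program is at least $\opt/(2\gamma)$. Finally, $W$ is at least this optimum.
\end{proof}

\section{A Common Menu for All Three Settings}\label{sec:menu}

Prices alone cannot select a mass $a_t$ of marginal buyers. The next lemma does so with a quota.

\begin{lemma}[Quota]\label{lem:quota}
Let $T$ be a sum of at most $n$ independent $0/1$ variables, and let $0\le a\le\E T$. There is a random $K\in\{0,\dots,n\}$, independent of $T$, such that $M=\min\{T,K\}$ satisfies, for all $z\ge1$,
\[
\E M=a,\qquad \E[z^M]\le e^{(z-1)a},\qquad \E[Mz^{M-1}]\le a\,e^{(z-1)a}.
\]
\end{lemma}

\begin{proof}
As $k$ runs from $0$ to $n$, the mean of $\min\{T,k\}$ grows from $0$ to $\E T$. Hence some mixture $K$ of two consecutive integers $k,k+1$ gives $\E M=a$.

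Let $Y\le T$ be obtained by keeping each summand of $T$ independently, with a probability chosen so that $\E Y=a$. We claim that $\E\varphi(M)\le\E\varphi(Y)$ for every convex $\varphi$ on the nonnegative integers. Since the means agree, we may subtract a linear function and assume $\varphi(k)=\varphi(k+1)$. Then $\varphi$ is nonincreasing up to $k$ and is smallest at $k$ and $k+1$. So $M$ minimizes $\varphi$ on $\{0,\dots,T\}$, and $\varphi(M)\le\varphi(Y)$ in every outcome.

The variable $Y$ is a sum of independent $0/1$ variables whose means $\pi_b$ add up to $a$. Thus $\E[z^Y]=\prod_b(1+(z-1)\pi_b)\le e^{(z-1)a}$, and differentiating the product gives $\E[Yz^{Y-1}]\le ae^{(z-1)a}$. Apply the claim to $\varphi(i)=z^i$ and to $\varphi(i)=iz^{i-1}$.
\end{proof}

The menu is built in three steps. All draws are independent of one another and of the values.

\paragraph{Step 1: Quotas.}
For each type $t$, draw $K_t$ as in Lemma~\ref{lem:quota}, applied to $T_t$ and $a_t$.

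\paragraph{Step 2: Bundles.}
For each type $t$, list $n$ copies, with bundles $S_{t,1},\dots,S_{t,n}$ drawn from $\mu_t$.

\paragraph{Step 3: Prices.}
Choose $0<\delta\le\varepsilon/3$ no larger than any nonzero difference $|v-p_t|$, where $v$ is a possible value and $t$ is a type. Copy $k$ of type $t$ costs
\[
p_t+\frac{\delta}{n}\Bigl(k-K_t-\frac12\Bigr).
\]
This price is positive, increases with $k$, and differs from $p_t$ by less than $\delta$. It is below $p_t$ for $k\le K_t$ and above $p_t$ for $k>K_t$.

\begin{lemma}\label{lem:choice}
Each buyer of type $t$ has a unique best request. It is the first remaining copy of type $t$ if she is high, or if she is marginal and that copy has index at most $K_t$. Otherwise it is empty.
\end{lemma}

\begin{proof}
By induction each earlier buyer took at most one copy, so a copy of type $t$ remains. It costs less than $p_t+\varepsilon/3$. A nonempty request that covers no $S\in\F_t$ has negative utility, so consider a request that covers some $S\in\F_t$.

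Every listed copy with bundle $R$ costs more than $p(R)-\varepsilon/3=2\varepsilon/3+\sum_{j\in R}(y_j+\varepsilon)$. Two or more copies covering $S$ therefore cost more than $p(S)+\varepsilon/3$. So does a single copy of another type, because its bundle strictly contains $S$. Since $p(S)\ge p_t$, the only candidate is the cheapest remaining copy of type $t$. By Step 3, its utility is positive in the stated cases and negative in all others.
\end{proof}

\subsection{The Requests and Their Properties}

Define
\[
M_t=\min\{T_t,K_t\},\qquad Z_t=H_t+M_t,\qquad V_t=A_t+p_tM_t,
\]
and let $L_j$ be the number of pairs $(t,k)$ with $k\le Z_t$ and $j\in S_{t,k}$. None of these variables depends on the arrival order. The pairs $(Z_t,V_t)$ are independent across types and independent of the listed bundles, and $\E V_t=W_t$.

\begin{lemma}[Property 1]\label{lem:order}
In every outcome and every arrival order, the buyers of type $t$ who request a copy have total value at least $V_t/2$, and at most $L_j$ requests contain item $j$.
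\end{lemma}

\begin{proof}
All high buyers request a copy, so the total value is at least $A_t$. Either all $T_t$ marginal buyers request a copy, or one declines because the first $K_t$ copies are gone. So there are at least $M_t$ requests of type $t$, and the total value is also at least $p_tM_t$. This proves the first assertion.

At most $M_t$ marginal buyers request a copy. Hence the requested copies of type $t$ are among the first $Z_t$, which proves the second.
\end{proof}

\begin{lemma}[Property 2]\label{lem:moments}
For every type $t$ and every $z\ge1$,
\[
\E[z^{Z_t}]\le e^{(z-1)x_t}\qquad\text{and}\qquad\E[V_t\,z^{Z_t-1}]\le W_t\,e^{(z-1)x_t}.
\]
\end{lemma}

\begin{proof}
For a set $J$ of buyers of type $t$, let $M_t^{-J}\le M_t$ and $Z_t^{-J}\le Z_t$ be computed with the same quota but without the buyers in $J$. They are independent of the values of those buyers. If all of $J$ is high, then $M_t=M_t^{-J}$ and $Z_t=Z_t^{-J}+|J|$. For nonnegative nondecreasing $\varphi$, expanding $z^{H_t}=(1+(z-1))^{H_t}$ therefore gives
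\begin{equation}\label{eq:decouple}
\E[z^{H_t}\varphi(M_t)]
=\sum_J(z-1)^{|J|}\Pr[\text{all of $J$ is high}]\;\E\varphi(M_t^{-J})
\le\E[z^{H_t}]\;\E\varphi(M_t).
\end{equation}
Also $\E[z^{H_t}]\le e^{(z-1)\E H_t}$, since $H_t$ is a sum of independent $0/1$ variables. By Lemma~\ref{lem:quota}, the choice $\varphi(i)=z^i$ gives the first inequality, and $\varphi(i)=iz^{i-1}$ gives
\[
\E[p_tM_t\,z^{Z_t-1}]\le p_ta_t\,e^{(z-1)x_t}.
\]
Removing one high buyer at a time, we also get
\[
\E[A_t\,z^{Z_t-1}]=\sum_{b\text{ of type }t}\E\bigl[v_b\ind{v_b>p_t}\bigr]\;\E\bigl[z^{Z_t^{-\{b\}}}\bigr]\le\E[A_t]\,e^{(z-1)x_t}.
\]
The sum of the last two displays is the second inequality.
\end{proof}

\section{$d$-Single-Minded Buyers: The Proof of Theorem~\ref{thm:d}}

Post the menu of Section~\ref{sec:menu} with $\gamma=e(2d)^{1/B}$. Each type $t$ has one bundle $S_t$, so $L_j=\sum_{t:j\in S_t}Z_t$. By Lemma~\ref{lem:order}, no buyer of type $t$ is blocked if $L_j\le c_j$ for all $j\in S_t$. In every arrival order, therefore,
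\[
\alg\ge\frac12\sum_tV_t\Bigl(1-\sum_{j\in S_t}\gamma^{L_j-c_j-1}\Bigr),
\]
because the bracket is at most $1$, and is at most $0$ when $L_j>c_j$ for some $j\in S_t$. For $j\in S_t$, independence across types, Lemma~\ref{lem:moments} and \eqref{eq:lp} give
\[
\E[V_t\,\gamma^{L_j-c_j-1}]
\le W_t\,\gamma^{-c_j}\exp\Bigl((\gamma-1)\sum_{t':j\in S_{t'}}x_{t'}\Bigr)
\le W_t\Bigl(\frac e\gamma\Bigr)^{c_j}\le\frac{W_t}{2d}.
\]
Since $|S_t|\le d$, we obtain $\E[\alg]\ge W/4\ge\opt/(8\gamma)$. \qed

\section{Arbitrary Bundles and Routing: The Proof of Theorem~\ref{thm:m}}\label{sec:m}

Let $\gamma=e\,m^{1/(B+1)}$ and $\tau=W/5$, and write $G(r)=\sum_b\E(v_b-r)^+$. By \eqref{eq:lp}, it suffices to find a menu with expected welfare at least $\tau$. The seller chooses it in advance by comparing $G(\tau)$ with $\tau$.

\paragraph{Moderate Values: $G(\tau)\le\tau$.}
Post the menu of Section~\ref{sec:menu}. Each copy of type $t$ contains item $j$ independently with probability $f_{t,j}$. By Lemma~\ref{lem:moments} and \eqref{eq:lp},
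\[
\E[\gamma^{L_j}]=\prod_t\E\bigl[(1+(\gamma-1)f_{t,j})^{Z_t}\bigr]
\le\exp\Bigl((\gamma-1)\sum_tf_{t,j}x_t\Bigr)\le e^{c_j}.
\]
Charge each blocked buyer to an exhausted item in her request. By Lemma~\ref{lem:order}, item $j$ receives at most $(L_j-c_j)^+$ charges. This is at most $\gamma^{L_j-c_j-1}$, because $\gamma\ge2$. So the expected number of blocked buyers is at most
\[
\sum_j\frac1e\Bigl(\frac e\gamma\Bigr)^{c_j+1}\le\frac1e<\frac12.
\]
The requests have expected total value at least $W/2$, and blocking buyer $b$ loses at most $\tau+(v_b-\tau)^+$. Hence $\E[\alg]\ge W/2-\tau/2-G(\tau)\ge\tau$.

\paragraph{Large Values: $G(\tau)>\tau$.}
We use the classical threshold argument \cite{SC84}. By continuity, there is $r>\tau$ that is not a possible value and satisfies $G(r)>r$. List one copy of the set of all items, at price $r$. It is sold whenever some value exceeds $r$, and it goes to $b$ if $v_b$ is the only such value. In every arrival order, therefore,
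\[
\alg\ge r\,\ind{\max_bv_b>r}+\sum_b(v_b-r)^+\,\ind{v_{b'}<r\text{ for all }b'\ne b}.
\]
Let $\pi=\Pr[\max_bv_b>r]$. By independence, $\E[\alg]\ge\pi r+(1-\pi)G(r)\ge\tau$. \qed

\section{Conclusion}

Dual prices determine what each buyer requests, and a quota rations the marginal buyers with no more variability than independent coins. These two facts reduce the guarantees of \cite{FPT25} to short moment calculations.

The menus can also be computed in polynomial time from explicitly given distributions, once $\gamma$ is rounded up to a nearby rational. For routing, the dual constraints are separated by shortest paths, which yields an optimal primal solution of polynomial support. The law of $T_t$, and hence that of $K_t$, is found by convolution.

\appendix
\section{Lower Bounds}\label{app:lower}

The argument below is that of \cite{FPT25}, which realizes the instance of \cite{BIK07} by random partitions as in \cite{PT89}. We generate the partitions by cyclic shifts, as \cite{FPT25,FPT26} do for $B=1$, so that one union bound serves both statements. For $B=1$ those two papers have stronger bounds, including $\Omega(d/\log d)$ in \cite{FPT26}, which we do not reprove.

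\begin{theorem}[{\cite[Theorems 2.4 and 2.5]{FPT25}}]
Let $B\ge1$ and $d,m\ge2$. With all capacities equal to $B$, every online algorithm has worst-case ratio $\Omega((d/\ln d)^{1/(B+1)})$ for $d$-single-minded buyers, and $\Omega((m/\ln m)^{1/(B+2)})$ for single-minded buyers on $m$ items.
\end{theorem}

\begin{proof}
Take integers $s\ge2$ and $D\ge(3s)^{B+1}\ln s$, and let $N=Bs^s$. The items are the pairs in $\{1,\dots,D\}\times\mathbb Z_s$. There are $N$ groups of $s$ buyers. Buyer $a\in\mathbb Z_s$ of group $i$ wants $\{(\ell,a+g_{i,\ell}):1\le\ell\le D\}$, where the shifts $g_{i,\ell}\in\mathbb Z_s$ are uniform and independent. The bundles of a group are disjoint, so any $B$ groups can be served in full.

Any $B+1$ buyers from distinct groups have no common item with probability $(1-s^{-B})^D\le\exp(-Ds^{-B})$. There are at most $(Ns)^{B+1}$ such choices, and
\[
(B+1)\ln(Ns)\le(B+1)^2s\ln s<3^{B+1}s\ln s\le Ds^{-B}.
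\]
So we can fix shifts for which no feasible allocation serves buyers from $B+1$ groups.

Give each buyer value $1$ with probability $1/s$ and value $0$ otherwise, and fix any arrival order. When an online algorithm first serves a member of a group, it gains at most $1$, and the members still to come have expected total value at most $1$. It enters at most $B$ groups, so $\E[\alg]\le2B$.

The number $X$ of groups whose values all equal $1$ is binomial with mean $B$. Since $\min\{X,B\}\ge B(1-(1-1/B)^X)$, we have $\opt\ge s\,\E\min\{X,B\}\ge(1-1/e)sB$. The ratio is therefore at least $s/4$.

For the first bound, take $s=\lfloor\frac13(d/\ln d)^{1/(B+1)}\rfloor$ and $D=d$. For the second, take $s=\lfloor\frac13(m/\ln m)^{1/(B+2)}\rfloor$ and $D=\lfloor m/s\rfloor\ge m/(2s)$, and add unused items to reach $m$. In both cases the condition on $D$ holds if $s\ge2$, and the bound is trivial if $s<2$.
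\end{proof}

\end{document}
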